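# A Discriminative Technique for Probability Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior is *matching* when its credible regions are also confidence regions of the same level. Fixed-point arguments show that exact matching priors exist on finite and compact parameter spaces. Duanmu, Roy and Smith asked for a general family of credible regions whose matching priors can be computed efficiently or, failing that, for an approximation algorithm. We answer both questions by reweighting a classifier that predicts the parameter from the data, leaving the prior unchanged. For the resulting family *every* prior is exactly matching, with no compactness or continuity assumption. When the mutual information is finite, the regions can be taken to be highest-posterior-density regions for a reference measure fixed before the data are seen. The weights are computed exactly in polynomial time for finite models, and approximately from a classifier and unlabeled samples for totally bounded ones. In contrast, we prove that finding even an approximately matching prior is PPAD-hard for ordinary highest-density regions, credible balls and equal-tailed intervals.

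## 1 Introduction

A set estimate usually comes with one of two guarantees. A confidence region contains the parameter with a prescribed probability, whatever the parameter is. A credible region has a prescribed posterior probability, whatever the data are. Neither guarantee implies the other. Can one region offer both, exactly and at a finite sample size? Must the statistician give up the choice of prior to obtain it? Can it be computed?

These questions form the *probability matching problem*. Most of its literature concerns models with symmetry or asymptotic matching (Welch and Peers, 1963; Datta and Mukerjee, 2004). Müller and Norets (2016) proved that exact matching priors exist on finite parameter spaces. Duanmu, Roy and Smith (2023) extended this to compact spaces, for regions that depend continuously on the prior.

Neither proof gives an efficient method for finding the prior. Duanmu et al. (Section 8 of the arXiv version) therefore pose the problem of identifying "interesting general families of credible regions that reliably yield matching priors described by simple formulas or efficient exact computations". They also leave open an algorithm that, given $\epsilon$, achieves credibility $1-\alpha$ and coverage at least $1-\alpha-\epsilon$ at every parameter.

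Our approach comes from multiple-source adaptation. Cortes, Mohri, Suresh and Zhang (2020) combine predictors by means of a domain classifier $Q(j\mid x)$. They multiply its outputs by weights $z_j$, chosen so that all sources incur the same loss. They also observe that any classifier is the exact posterior of a model that it induces, so no density has to be estimated. We treat each parameter value as a source and non-coverage as the loss. The weights then belong to the decision rule and need not coincide with the prior. This separation makes the matching problem convex.

**Main contributions.** In Section 3, we construct, for every dominated model and every prior with a well-defined posterior, a region with credibility exactly $1-\alpha$ at every observation and coverage exactly $1-\alpha$ at every parameter. It can be chosen to have the least expected volume among such regions or, under finite mutual information, to be a highest-posterior-density (HPD) region. We also give polynomial-time algorithms.

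In Section 4, we bound the effect of an inexact classifier and obtain an approximation algorithm for every totally bounded model. We show that in symmetric location models the new regions converge to the classical ones as the noise vanishes.

Our regions depend on the model and the prior through the weights, as the definition of Duanmu et al. allows. Section 4.3 shows why this freedom matters: for a broad class of rules that see only the posterior, approximate matching is PPAD-hard.

**Related work.** Pratt (1961) minimized prior expected size under the coverage constraint alone. Dalmasso, Izbicki and Lee (2020) obtain coverage by calibrating a classifier with parameter-dependent thresholds. Neither method controls credibility. Druilhet and Marin (2007) choose the reference measure of an HPD region in order to make it invariant.

Our optimization problem is an instance of optimal transport with capacity constraints. Its threshold solutions and dual potentials were studied, under regularity conditions, by Korman and McCann (2015) and Korman, McCann and Seis (2015). We prove the form of duality we need directly, using a closure property of sums of the kind studied by Rüschendorf and Thomsen (1993). Our lower bound was suggested by the hardness of Leontief exchange markets (Codenotti et al., 2006), and it reduces from the Pure-Circuit problem of Deligkas et al. (2022).

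## 2 Learning Scenario

Fix a rational $\alpha\in(0,1/2)$. Let $(P_\theta)_{\theta\in\Theta}$ be distributions on $\mathcal X$ with jointly measurable densities relative to a $\sigma$-finite measure. A prior $\pi$ defines a joint law $J$ on $\Theta\times\mathcal X$ and a marginal $M$ on $\mathcal X$. Expectations without a subscript are under $J$.

Throughout, we consider priors for which $P_\theta\ll M$ for all $\theta$. Without this condition, the posterior is undefined with positive probability under some parameter. It holds for every prior when the densities are positive, and for every prior of full support when $\Theta$ is finite.

Let $r(\theta,x)=\frac{dP_\theta}{dM}(x)$, in a version with $\int r(\theta,x)\,\pi(d\theta)=1$ for all $x$. The posterior is $\Pi_x(d\theta)=r(\theta,x)\,\pi(d\theta)$.

A *region* is a measurable map $\psi\colon\Theta\times\mathcal X\to[0,1]$, where $\psi(\theta,x)$ is the probability of including $\theta$ after observing $x$. Its credibility and coverage are
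$$
\operatorname{cred}(x)=\int\psi(\theta,x)\,\Pi_x(d\theta),\qquad
\operatorname{cov}(\theta)=\int\psi(\theta,x)\,P_\theta(dx).
$$
The region is *credible* if $\operatorname{cred}=1-\alpha$ almost everywhere. In a given model, a *family* assigns a credible region to each prior.

A prior is *$\epsilon$-matching* for a family if its region has $\operatorname{cov}(\theta)\ge1-\alpha-\epsilon$ for all $\theta$. It is *matching* if this holds with $\epsilon=0$. Coverage and credibility have the same mean, so a matching prior satisfies
$$
\operatorname{cred}=1-\alpha\quad M\text{-a.e.},\qquad \operatorname{cov}=1-\alpha\quad\pi\text{-a.e.}\tag{1}
$$

For $q>1$, we write $\mathsf d_q(P\,\|\,P')=\big(\mathbb E_{P'}[(dP/dP')^q]\big)^{1/(q-1)}$ for the exponential of the Rényi divergence.

## 3 Discriminative Matching Solution

### 3.1 Previous Fixed-Point Technique

The earlier solution fixes the family and adjusts the prior, raising the mass of parameters whose coverage is too low. It has the following guarantee, for metric spaces $\Theta$ and $\mathcal X$.

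**Theorem 1** (Duanmu et al., 2023, Theorem 1). *Suppose that $\Theta$ is compact and that, for each $\theta$, the inclusion probability $\psi_\pi(\theta,x)$ is jointly continuous in $(x,\pi)$, with the Wasserstein metric on priors. Then the family has a matching prior.*

The model, rather than the statistician, determines this prior. Changing the prior also changes the posterior with which credibility is measured. Section 4.3 shows that this feedback can encode hard fixed-point problems.

### 3.2 New Discriminative Technique

Suppose first that $\Theta=\{1,\dots,k\}$, so that the posterior is a classifier $Q(j\mid x)$. We rank the parameters by $z_jQ(j\mid x)$ and report
$$
\{j:\ z_j\,Q(j\mid x)>\lambda(x)\},
$$
randomizing at ties. The cutoff $\lambda(x)$ sets the credibility, which is measured with the *unweighted* classifier. The weights $z$ equalize the coverage across sources.

In general, a *score* is a measurable function $s\colon\Theta\times\mathcal X\to[-\infty,\infty)$ that is finite wherever $r>0$ and satisfies $\mathbb E|s|<\infty$. In the next theorem, $a$ and $b$ play the roles of $\log z$ and $\log\lambda$.

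**Theorem 2.** *For every prior $\pi$ and score $s$, there are measurable functions $a\colon\Theta\to\mathbb R$ and $b\colon\mathcal X\to\mathbb R$ and a region $\psi$ with*
$$
\psi(\theta,x)=\begin{cases}1&\text{if } s(\theta,x)+a(\theta)>b(x),\\[2pt] 0&\text{if } s(\theta,x)+a(\theta)<b(x),\end{cases}\tag{2}
$$
*such that the following hold.*

1. *$\operatorname{cred}(x)=1-\alpha$ for every $x$, and $\operatorname{cov}(\theta)=1-\alpha$ for every $\theta$.*
2. *$\psi$ maximizes $\mathbb E[s\psi]$ among all regions satisfying (1).*
3. *Suppose that $s(\theta,x)+s(\theta',x')\neq s(\theta,x')+s(\theta',x)$ for $\pi^2\otimes M^2$-almost every quadruple with $r>0$ at all four pairs. Then, up to $J$-null sets, $\psi$ takes only the values $0$ and $1$ and is the unique maximizer.*

The proof is in Appendix A. Two scores are of particular interest.

**Corollary 3.** *Let $\pi$ be any prior.*

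*(i) Suppose that the mutual information $\mathbb E\log r$ is finite. Then there is a $\sigma$-finite measure $\nu$, equivalent to $\pi$, whose level $1-\alpha$ HPD regions, with suitable tie-breaking, have coverage exactly $1-\alpha$ at every $\theta$. They are $J$-almost surely non-randomized if, for $\pi^2$-almost every pair, $r(\theta,X)/r(\theta',X)$ has no atom in $(0,\infty)$ under $M$.*

*(ii) For every finite measure $\nu\ll\pi$, there is a region with both levels exactly $1-\alpha$ everywhere whose expected $\nu$-volume under $M$ is least among all regions satisfying (1).*

*Proof.* For (i), take $s=\log r$. Its negative part is always integrable, since $r\log r\ge-1/e$. The posterior density relative to $\nu=e^{-a}\pi$ is $re^{a}$, so (2) is an HPD region. The condition on likelihood ratios implies the hypothesis of part 3.

For (ii), take $s=-\frac{d\nu}{d\pi}/r$ where $r>0$, and $s=-\infty$ elsewhere. Then $\mathbb E|s|\le\nu(\Theta)$. Any region $\psi'$ has expected volume at least $-\mathbb E[s\psi']$, with equality if it vanishes on $\{r=0\}$. The region (2) vanishes there, so part 2 applies. ∎

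Every prior is therefore matching for the family in (ii), and every prior with finite mutual information is matching for the HPD family in (i). Duanmu et al. suspected that matching priors for HPD regions are very rare in continuous models. Part (i) shows that any such scarcity comes from fixing the reference measure in advance.

### 3.3 Optimization Algorithm

For a finite model with rational probabilities, prior and score, maximizing $\mathbb E[s\psi]$ subject to (1) is a linear program of polynomial size. By complementary slackness, an optimal primal-dual pair has the form (2). The region is thus computable **exactly, in polynomial time**. For $s=\log r$, we first round the score to any desired number of bits. This affects only the ranking of near-ties, and both levels remain exact.

Now let $\Theta=\{1,\dots,k\}$, let $\mathcal X$ be arbitrary, and suppose that the likelihoods are unavailable. We are given a classifier $\widehat Q(j\mid x)>0$ and unlabeled draws from $M$. Following Cortes et al., define
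$$
\widehat\pi_j=\mathbb E_M\big[\widehat Q(j\mid X)\big],\qquad \widehat P_j(dx)=\frac{\widehat Q(j\mid x)}{\widehat\pi_j}\,M(dx).\tag{3}
$$
Then $\widehat Q$ is the exact posterior of the induced model $(\widehat P_j)$ under the prior $\widehat\pi$. For a temperature $\tau>0$, we use the smoothed region
$$
\psi_z(j,x)=\frac{(z_j\widehat Q(j\mid x))^{1/\tau}}{(z_j\widehat Q(j\mid x))^{1/\tau}+\lambda(x)^{1/\tau}},\tag{4}
$$
where $\lambda(x)$ is the unique root of the monotone equation $\sum_j\widehat Q(j\mid x)\psi_z(j,x)=1-\alpha$. Positivity of $\widehat Q$ only simplifies notation, since classes of probability zero can be omitted from each sum.

The algorithm has a tolerance $\xi>0$ and starts from $z=(1,\dots,1)$. Each round proceeds as follows.

1. From $m$ fresh draws, form the empirical mean $\widehat\Delta_j$ of $\widehat Q(j\mid X)\,(\psi_z(j,X)-1+\alpha)$ for each $j$.
2. If $|\widehat\Delta_j|\le3\xi/4$ for all $j$, return $z$.
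3. Otherwise, choose one $j$ that violates this bound and multiply $z_j$ by $\exp(-2\tau\xi\operatorname{sign}\widehat\Delta_j)$.

**Theorem 4.** *Let $t^*=\lfloor 2\xi^{-2}(\log2+\tau^{-1}\log k)\rfloor+1$ and $m\ge8\xi^{-2}\log(2kt^*/\delta)$. With probability at least $1-\delta$, the algorithm stops within $t^*$ rounds, and its output satisfies*
$$
\big|\mathbb E_{\widehat P_j}[\psi_z(j,X)]-(1-\alpha)\big|\le\xi/\widehat\pi_j\qquad\text{for all } j.
$$

*Proof.* Let $\rho_\tau(y)=\tau\log(1+e^{y/\tau})-(1-\alpha)y$. Then $\rho_\tau\ge0$ and $0<\rho_\tau''\le1/(4\tau)$. With $a_j=\log z_j$, define
$$
G(a)=\mathbb E_M\Big[\min_{b\in\mathbb R}\ \sum_j\widehat Q(j\mid X)\,\rho_\tau\big(\log\widehat Q(j\mid X)+a_j-b\big)\Big].
$$
The inner first-order condition is the equation defining $\lambda$, so the minimizer is $b=\log\lambda(X)$. Taking $b=0$ and bounding the entropy by $\log k$ gives $G(0)\le\tau\log2+\log k$.

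Let $\Delta_j$ be the expectation of $\widehat\Delta_j$ given $z$. Holding $b$ fixed and applying Taylor's theorem yields
$$
G(a+ue_j)\le G(a)+u\Delta_j+\frac{u^2}{8\tau}.
$$
Each summand of $\widehat\Delta_j$ lies in an interval of length one. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\widehat\Delta_j-\Delta_j|\le\xi/4$ for all $j$ in each of the first $t^*$ rounds.

On this event, an updated coordinate has $|\Delta_j|\ge\xi/2$, with the same sign as $\widehat\Delta_j$. The update therefore lowers $G$ by at least $\tau\xi^2-\tau\xi^2/2=\tau\xi^2/2$. Since $G\ge0$, fewer than $t^*$ updates occur.

At termination, $|\Delta_j|\le\xi$ for all $j$. By (3), $\Delta_j/\widehat\pi_j$ is the coverage error under $\widehat P_j$. ∎

## 4 Learning Guarantees

### 4.1 General Guarantee

The guarantee passes from the induced model to the true one by the Hölder argument used in multiple-source adaptation (Mansour, Mohri and Rostamizadeh, 2009; Cortes et al., 2020). Let $Q$ be the true posterior.

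**Theorem 5.** *Let $\xi\le\epsilon\min_j\widehat\pi_j$. On the event of Theorem 4, for all $q>1$, all $j$ and all $x$,*
$$
1-\operatorname{cov}(j)\le\big[(\alpha+\epsilon)\,\mathsf d_q(P_j\,\|\,\widehat P_j)\big]^{\frac{q-1}{q}},
$$
$$
1-\operatorname{cred}(x)\le\big[\alpha\,\mathsf d_q\big(Q(\cdot\mid x)\,\|\,\widehat Q(\cdot\mid x)\big)\big]^{\frac{q-1}{q}}.
$$
*If $|\log\widehat Q-\log Q|\le\eta$ everywhere, the left-hand sides are at most $e^{2\eta}(\alpha+\epsilon)$ and $e^\eta\alpha$, respectively.*

*Proof.* For $0\le\phi\le1$, Hölder's inequality gives $\mathbb E_P\phi\le[\mathsf d_q(P\,\|\,P')\,\mathbb E_{P'}\phi]^{(q-1)/q}$. Apply it to $\phi=1-\psi_z$ in each variable. For the last claim, use $Q/\widehat Q\le e^\eta$ and $dP_j/d\widehat P_j=(Q/\widehat Q)(\widehat\pi_j/\pi_j)\le e^{2\eta}$. ∎

A continuous parameter space is handled by treating its cells as sources.

**Corollary 6.** *Suppose that $\Theta$ is partitioned into $k$ measurable cells, each of prior mass at least $\beta>0$, and that within each cell the laws $P_\theta$ differ by at most $\epsilon/2$ in total variation. With probability at least $1-\delta$, one can compute a region with*
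$$
\operatorname{cred}(x)=1-\alpha\ \text{ for every }x,\qquad|\operatorname{cov}(\theta)-(1-\alpha)|\le\epsilon\ \text{ for every }\theta.
$$
*The numbers of draws from $M$, evaluations of posterior cell probabilities and scalar root computations are polynomial in $1/\beta$, $1/\epsilon$, $1/\tau$ and $\log(1/\delta)$.*

*Proof.* Let $\widehat Q(j\mid x)$ be the posterior probability of cell $j$. Then $\widehat P_j$ is the prior average of $P_\theta$ over that cell. Apply Theorem 4 with $\xi=\beta\epsilon/2$, and give each $\theta$ the inclusion probability of its cell. Credibility is exact. Replacing $\widehat P_j$ by any $P_\theta$ in the cell changes coverage by at most $\epsilon/2$. ∎

Every model that is totally bounded in total variation has such a partition, and choosing a prior with equal cell masses gives $\beta=1/k$. This includes the compact models with Lipschitz densities treated by Duanmu et al., and it supplies the approximation algorithm they asked for.

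### 4.2 Location Models

The constant region $\psi\equiv1-\alpha$ also satisfies (1), so exact levels alone do not make a region useful. We next show that our regions recover the classical answer where one exists.

Let $X=\theta+\sigma U$ in $\mathbb R^p$, where $U$ has a positive symmetric density $f$ with $\mathbb E|\log f(U)|<\infty$. Suppose that $A=\{f>\kappa\}$ has probability $1-\alpha$ and that $\{f=\kappa\}$ has probability zero. The classical confidence region is $\psi_0=1_A(U)$.

We use the score $s=\log(f(U)/\kappa)$. It differs from $\log r$ by a function of $x$, so the region $\psi$ of Theorem 2 is an HPD region as in Corollary 3(i).

**Theorem 7.** *Let $\pi$ have a Lebesgue density, and let $\omega(t)$ be the total variation distance between $\pi$ and its translate by $t$. With $U'$ an independent copy of $U$,*
$$
\mathbb E\big[|s|\,|\psi-\psi_0|\big]\le\mathbb E\big[|s|\;\omega(\sigma(U+U'))\big].
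$$
*In particular, $\mathbb E|\psi-\psi_0|\to0$ as $\sigma\to0$.*

*Proof.* Write $\pi(\cdot)$ for the prior density and put $u=(x-\theta)/\sigma$. Where $\pi(\theta)>0$, define
$$
\tilde\psi(\theta,x)=1-\alpha+\mathbb E_{U'}\Big[\big(1_A(u)-1_A(U')\big)\min\Big\{1,\frac{\pi(\theta+\sigma(u+U'))}{\pi(\theta)}\Big\}\Big].
$$
This lies in $[0,1]$. The integrand is antisymmetric in $(u,U')$, so the coverage is $1-\alpha$. At a fixed $x$, the credibility error is proportional to
$$
\mathbb E\big[(1_A(U)-1_A(U'))\min\{\pi(x-\sigma U),\pi(x+\sigma U')\}\big].
$$
The measure-preserving map $(U,U')\mapsto(-U',-U)$ reverses the sign of the integrand, so this error is zero. Thus $\tilde\psi$ satisfies (1).

Since $\psi_0=1_{\{s>0\}}$, part 2 of Theorem 2 gives
$$
\mathbb E\big[|s|\,|\psi-\psi_0|\big]=\mathbb E[s(\psi_0-\psi)]\le\mathbb E[s(\psi_0-\tilde\psi)].
$$
Replacing the minimum in $\tilde\psi$ by $1$ gives $\psi_0$. The prior mean of one minus that minimum is $\omega(\sigma(u+U'))$, which proves the inequality.

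Translation is continuous in $L^1$, so the bound tends to zero by dominated convergence. The law of $s$ does not depend on $\sigma$ and has no atom at zero, which gives the last claim. ∎

### 4.3 Comparison of the Guarantees for the Two Techniques

We now return to the earlier formulation, in which the region is determined by the posterior and the prior is the unknown. Only the behavior of the rule on two-point posteriors will matter.

Suppose that, for such a posterior, an atom of mass $t$ is excluded with probability $\varphi(t)$. Credibility $1-\alpha$ means that
$$
t\varphi(t)+(1-t)\varphi(1-t)=\alpha.
$$
We call the rule *standard* if it satisfies three conditions.

- The less probable atom is excluded at least as often: $\varphi(t)\ge\varphi(1-t)$ for $t<1/2$.
- Sufficiently improbable atoms are excluded: $\varphi(t)=1$ for all $t\le t_0$, for some $t_0>0$.
- The function $\varphi$ is continuous, except possibly for a jump at $1/2$.

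If there is a jump, we allow the algorithm to break each exact tie as it wishes.

HPD regions for counting measure and balls around the posterior mean, both randomized on the boundary, are standard: $\varphi(t)=\min\{1,\alpha/t\}$ for $t<1/2$. Randomized equal-tailed intervals are also standard, with $\varphi(t)=\min\{1,\alpha/(2t)\}$ for $t\le1/2$.

**Theorem 8.** *Fix a standard rule and $\gamma>0$. Given a finite model with $k$ parameters and rational probabilities, it is PPAD-hard to find a $k^{-\gamma}$-matching prior. This holds even for models in which every observation is possible under at most two parameters and an exact matching prior exists.*

The proof is in Appendix B. Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, no standard rule has an algorithm that is polynomial in the model size and $1/\epsilon$. Continuous rules are included, so continuity, which secures existence in Theorem 1, does not secure tractability. On the same models, Section 3.3 attains $\epsilon=0$ in polynomial time for any rational prior of full support.

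## 5 Conclusion

Reweighting a classifier, instead of changing the prior, makes exact probability matching possible in every dominated model and turns it into a convex problem. This gives the general family and the algorithms requested by Duanmu, Roy and Smith. For standard rules that see only the posterior, the same task is PPAD-hard.

Our results concern one level $\alpha$ and the full parameter. We have not shown that the regions are connected or nested across levels, and we do not treat nuisance parameters. Theorem 8 also leaves open the complexity of standard rules when $\epsilon$ is a fixed constant.

## Appendix A. Proof of Theorem 2

**Step 1: duality.** Let $\rho(y)=\alpha y_++(1-\alpha)y_-$, so that $\alpha|y|\le\rho(y)\le|y|$. Let $\mathcal H$ be the space of functions $a(\theta)-b(x)$ with $a$ and $b$ bounded and measurable. The functional
$$
N(f)=\inf_{h\in\mathcal H}\mathbb E\,\rho(f+h)
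$$
is sublinear on $L^1(J)$. By the Hahn–Banach theorem, there is a linear functional $\Lambda\le N$ with $\Lambda(s)=N(s)$.

Since $\Lambda(f)\le\mathbb E\rho(f)$, we can write $\Lambda(f)=\mathbb E[(\psi-1+\alpha)f]$ for some measurable $\psi$ with values in $[0,1]$. Since $N$ vanishes on the subspace $\mathcal H$, so does $\Lambda$. This says that $\psi$ satisfies (1).

Choose $h_n\in\mathcal H$ with $\mathbb E\rho(s+h_n)\to N(s)$. For any region $\psi'$ satisfying (1),
$$
\mathbb E\rho(s+h_n)-\mathbb E[(\psi'-1+\alpha)s]=\mathbb E\big[(1-\psi')(s+h_n)_++\psi'(s+h_n)_-\big]\ge0.\tag{5}
$$
Letting $n\to\infty$ gives $\mathbb E[(\psi'-1+\alpha)s]\le N(s)=\Lambda(s)$. This proves part 2.

**Step 2: a limiting threshold.** The sequence $(h_n)$ is bounded in $L^1(J)$. Komlós's theorem (1967) states that such a sequence has a subsequence whose Cesàro means converge almost surely to an integrable function. These means lie in $\mathcal H$ and, by convexity, still form a minimizing sequence. We may therefore assume that $h_n=a_n-b_n\to h$ almost surely.

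If $\psi'$ is any maximizer, the left side of (5) tends to zero. Fatou's lemma then shows that, almost surely, $\psi'=1$ on $\{s+h>0\}$ and $\psi'=0$ on $\{s+h<0\}$.

**Step 3: the limit splits.** Let $C_\theta$ be the set of $x$ for which $a_n(\theta)-b_n(x)$ has a finite limit. If $C_\theta$ and $C_{\theta'}$ intersect, then $a_n(\theta)-a_n(\theta')$ converges, and so the two sets are equal.

For $\pi$-almost every $\theta$ we have $P_\theta(C_\theta)=1$, and hence $M(C_\theta)>0$. Only countably many distinct sets $C_{\theta_1},C_{\theta_2},\dots$ can have positive $M$-measure, since they are disjoint. Define
$$
a(\theta)=\lim_n\,[a_n(\theta)-a_n(\theta_i)]\ \text{ if }C_\theta=C_{\theta_i},\qquad
b(x)=\lim_n\,[b_n(x)-a_n(\theta_i)]\ \text{ if }x\in C_{\theta_i},
$$
and set both to zero elsewhere. The condition $C_\theta=C_{\theta_i}$ is equivalent to convergence of the first sequence, so both functions are measurable. We have $h=a-b$ almost surely. After changing $\psi$ on a $J$-null set, (2) holds everywhere.

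**Step 4: exceptional points.** Coverage differs from $1-\alpha$ only on a measurable $\pi$-null set. For $\theta$ in that set, redefine $a(\theta)$ as the lower $(1-\alpha)$-quantile of $b(X)-s(\theta,X)$ under $P_\theta$. Define $\psi(\theta,\cdot)$ by (2), with the constant tie probability that gives coverage $1-\alpha$. These choices are measurable. They change no credibility, because $\Pi_x\ll\pi$ for all $x$.

Repair $b$ in the same way on the $M$-null set where credibility differs from $1-\alpha$. This changes no coverage, because $P_\theta\ll M$ for all $\theta$. Part 1 follows.

**Step 5: ties.** Let $Z=\{r>0,\ s+a=b\}$ and suppose that $J(Z)>0$. Then $(\pi\otimes M)(Z)>0$. By two applications of the Cauchy–Schwarz inequality, the quadruples with all four pairs in $Z$ have measure at least $(\pi\otimes M)(Z)^4>0$.

Each such quadruple satisfies $s(\theta,x)+s(\theta',x')=s(\theta,x')+s(\theta',x)$. Under the hypothesis of part 3, it follows that $J(Z)=0$. Step 2 then determines every maximizer almost surely. ∎

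## Appendix B. Proof of Theorem 8

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance is a set of nodes, each the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ so that all gates are satisfied. There are two kinds of gate.

- A NOR gate has two inputs. It outputs $1$ if both are $0$, and outputs $0$ if either is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

All constants below depend only on $\alpha$ and the rule.

### B.1 Two-point observations

Define
$$
g(w)=\frac{w}{1-\alpha}\Big[\varphi\Big(\frac w{1+w}\Big)-\alpha\Big],
$$
and fix an integer $B\ge\max\{2,1/t_0\}$. The assumptions on $\varphi$ give:

- $g(w)=-w\,g(1/w)$ for $w\neq1$, and $g\ge0$ on $(0,1)$;
- $g(w)=w$ for $w\le1/B$, and $g(w)=-1$ for $w\ge B$;
- $|g(w)|\le\min\{w,1\}$, including at $w=1$ under any tie-breaking.

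Let $e_v=1-\alpha-\operatorname{cov}(v)$ be the coverage deficit of a parameter $v$. Consider an observation that is possible only under $v$ and $v'$, with joint probabilities $\mu$ and $\mu'$. It contributes $(1-\alpha)\mu'g(\mu/\mu')$ to $\pi_ve_v$, and the opposite amount to $\pi_{v'}e_{v'}$. An observation that is possible under only one parameter contributes zero.

Set $w_-=B^{-2}$ and $w_+=7B^2$.

**Lemma 9.** *For each $T\in\{3,6\}$, $d\in\{0,1,2\}$ and $D>0$, there is a finite sum $H(w)=\sum_ic_i\,g(\lambda_iw)$, with positive rational $c_i$ and $\lambda_i$, such that under any tie-breaking*
$$
\begin{aligned}
H(w)&\ge Dw &&\text{on }(0,w_-], &\qquad H(w)&\ge T-dw-\tfrac12&&\text{on }[w_-,7],\\
H(w)&\le -D &&\text{on }[w_+,\infty), &\qquad H(w)&\le T-dw+\tfrac12&&\text{on }[1,w_+].
\end{aligned}
$$

*Proof.* Let $\Gamma(y)=\int_0^yg(t)\,t^{-3/2}\,dt$. The symmetry of $g$ gives $\Gamma(y)=\Gamma(1/y)$. Also, $\Gamma$ is nondecreasing on $(0,1]$ and equals $2\sqrt y$ for $y\le1/B$. With $L=7B^3$, put
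$$
R(w)=\frac{\sqrt L}2\int_{1/L}^Lg(\lambda w)\,\lambda^{-3/2}\,d\lambda=\frac{\sqrt{Lw}}2\big[\Gamma(Lw)-\Gamma(w/L)\big].
$$
Since $\Gamma(y)$ is nonincreasing in $|\log y|$, we have $R\ge0$ on $(0,1]$ and $R\le0$ on $[1,\infty)$. On $[B/L,L/B]$, which contains $[w_-/2,w_+]$, we have $R(w)=1-w$.

Next define
$$
W(w)=R(w)+g(Bw)+7B\,g\Big(\frac w{7B}\Big).
$$
On $[w_-,w_+]$ this equals $[1+g(Bw)]+[7B\,g(w/(7B))-w]$. The first bracket is nonnegative and vanishes for $w\ge1$. The second is nonpositive and vanishes for $w\le7$. Hence $W\ge0$ on $[w_-,7]$ and $W\le0$ on $[1,w_+]$. Directly from the definition, $W(w)\ge w$ for $w\le w_-$ and $W(w)\le-1$ for $w\ge w_+$.

The function
$$
Y(w)=T\,R(3w/T)+(3-d)\,Bw_+\,g\Big(\frac{w}{Bw_+}\Big)
$$
equals $T-dw$ on $[w_-,w_+]$. It satisfies $|Y(w)|\le C\min\{w,1\}$ everywhere, for some integer $C$. We may take $D$ to be an integer. Then $H^*=(D+C+1)W+Y$ satisfies the four inequalities, with $D+1$ in place of $D$ and without the terms $\pm\frac12$.

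Finally, replace the integrals in $H^*$ by Riemann sums with rational nodes and positive rational weights. For $w$ in a compact subinterval of $(0,\infty)$, these sums converge uniformly, because the integrands are bounded and equicontinuous apart from one jump. For all sufficiently small $w$, each $g(\lambda w)$ equals $\lambda w$, and for all sufficiently large $w$ it equals $-1$. A fine enough sum therefore satisfies $|H-H^*|\le\frac12\min\{w,1\}$ everywhere. ∎

### B.2 The model

Consider a directed graph on nodes $1,\dots,n$, with no loops and with in-degrees and out-degrees at most two. Node $v$ has a threshold $T_v\in\{3,6\}$ and out-degree $d_v$.

Put $K=Bw_+/w_-$ and $D=4Kw_++1$. Let $H_v$ be the sum given by Lemma 9 for $(T_v,d_v,D)$. At most six different sums occur, so they can be built into the reduction.

The parameters are the nodes together with a reference parameter $0$. For a small rational constant $\zeta>0$, the observations are as follows.

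- For each term $c\,g(\lambda w)$ of $H_v$, one observation has probability $\zeta c\lambda$ under $v$ and $\zeta c/n$ under $0$.
- For each arc $u\to v$, one observation has probability $\zeta$ under $u$ and $\zeta K$ under $v$.
- Each parameter has a private observation that carries its remaining probability.

We choose $\zeta$ so that all remaining probabilities are positive. The posterior is then well defined only for priors of full support.

Write $w_v=n\pi_v/\pi_0$, so that $w_0=n$, and define $F_v$ by $e_v=(1-\alpha)\zeta F_v/w_v$. Section B.1 shows that $\sum_{v=0}^nF_v=0$.

For $v\ge1$, the quantity $F_v$ is $H_v(w_v)$ plus the contributions of the arcs at $v$. An arc $u\to v$ contributes $Kw_v\,g(w_u/(Kw_v))$ to $F_u$ and the opposite amount to $F_v$. This contribution is at most $K\min\{w_u,w_v\}$ in absolute value. If all node weights lie in $[w_-,w_+]$, it equals $w_u$, and so
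$$
F_v=H_v(w_v)+d_vw_v-\sum_{u\to v}w_u.\tag{6}
$$

*An exact matching prior exists.* On the box $[w_-,w_+]^n$, Lemma 9 gives $F_v>0$ when $w_v=w_-$ and $F_v<0$ when $w_v=w_+$. With all permitted tie-breakings, $F=(F_1,\dots,F_n)$ is an upper hemicontinuous map with compact convex values. Kakutani's theorem, applied to the coordinatewise projection of $w+F(w)$ onto the box, gives a point with $F_1=\dots=F_n=0$. Then $F_0=0$ as well.

### B.3 Decoding an approximate solution

Suppose that a prior is $\epsilon$-matching with
$$
\epsilon\le\epsilon_n:=\frac{(1-\alpha)\zeta}{4n(1+w_+)}.
$$
Then, for every $v\in\{0,\dots,n\}$,
$$
F_v\le\frac{w_v}{4n(1+w_+)}.\tag{7}
$$

A node with $w_v\le w_-$ would have $F_v\ge(D-4K)w_v\ge w_v$, contradicting (7).

Let $S$ be the set of nodes with $w_v\ge w_+$. Contributions of arcs inside $S$ cancel, and each arc between $S$ and its complement contributes at most $Kw_+$. Hence
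$$
\sum_{v\in S}F_v\le-|S|\,(D-4Kw_+)=-|S|.
$$
By (7), the sum of $F_v$ over all other parameters, including $0$, is at most $1/4$. The total is zero, so $S$ is empty.

Thus (6) applies. Together with $\sum_vF_v=0$, inequality (7) now gives $|F_v|\le1/4$ for all $v$. By Lemma 9,
$$
\sum_{u\to v}w_u\ge T_v+1\ \Longrightarrow\ w_v<1,\qquad
\sum_{u\to v}w_u\le T_v-1\ \Longrightarrow\ w_v>7.\tag{8}
$$

Assign a node the value $0$ if $w_v<1$, the value $1$ if $w_v>7$, and $\bot$ otherwise. By (8), the following gates are available.

- **NOT.** Use a node with one input and either threshold. It negates any input in $\{0,1\}$.
- **NOR.** Use a node with two inputs and threshold $3$.
- **PURIFY.** Feed the input $u$ to two NOT nodes with thresholds $3$ and $6$, and follow each by another NOT. If $w_u\ge4$, the first node has value $0$. If $w_u\le5$, the second has value $1$. So at least one final output lies in $\{0,1\}$, and both equal the input whenever it lies in $\{0,1\}$.

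To keep out-degrees at most two, distribute each value through a binary tree of NOT nodes of even positive depth, using one leaf for each gate input. The leaves reproduce any value in $\{0,1\}$, which is all that the gate constraints require.

Every Pure-Circuit instance therefore yields a graph of polynomial size, and every $\epsilon_n$-matching prior for its model decodes to a solution.

Finally, add parameters that have only a private observation until the total number $k$ satisfies $k^{-\gamma}\le\epsilon_n$. Polynomially many suffice. They always have coverage $1-\alpha$ and do not affect the argument. ∎
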